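# Minimizers of Sub-Sums under a Sum and a Convex Constraint: The Exponent 1/3 as a Limit for Efficient Eigenvalue Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mu$ be the minimum of $x_1+\ldots+x_l$ subject to $M\ge x_1\ge\ldots\ge x_n\ge m$, $\sum x_i=a$ and $\sum g(x_i)=b$. Here $m<M$ are fixed rationals, and $n,l,a,b$ are given in binary. Let $\Delta$ be the amount by which $b$ falls short of the bound supplied by the chord of $g$. If $g$ is a power $x^k$, $k\ge2$ an integer, that is strictly convex on $[m,M]$, or if $g=-\ln$ and $m>0$, then $\mu$ can be found within $O(\Delta^{-1/3})$ in polynomial time. For every $\varepsilon>0$ it is NP-hard to find it within $\Delta^{-1/3-\varepsilon}$. We also show that for $2\le l\le n-2$ the largest number of minimizers, over all continuous strictly convex $g$, is $n-2$.

MSC: 15A42, 90C60, 26D15, 11P21.

Keywords: Eigenvalue estimation, Schur convex constraint, lattice points near curves, NP-hardness.

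## 0. Introduction

Fix rationals $m<M$ and a continuous strictly convex $g:[m,M]\to\mathbb R$. Write $S^{kl}(\mathbf x)=x_k+\ldots+x_l$ and $S_g(\mathbf x)=\sum_i g(x_i)$. For $1\le l\le n-1$ and a nonempty space

$$X=\{\mathbf x\in\mathbb R^n: M\ge x_1\ge\ldots\ge x_n\ge m,\ S^{1n}(\mathbf x)=a,\ S_g(\mathbf x)=b\}$$

put

$$\mu=\min_X S^{1l},\qquad \Delta=ng(m)+(a-nm)\frac{g(M)-g(m)}{M-m}-b .$$

Thus $\mu$ is the best lower bound for the sum of the $l$ largest eigenvalues of a Hermitian matrix $A$ with spectrum in $[m,M]$, given $\operatorname{trace}A$ and $\operatorname{trace}g(A)$. We have $0\le\Delta=O(n)$. For $g=x^2$, $\Delta=\operatorname{trace}(MI-A)(A-mI)$ is $n$ times the slack in the Bhatia–Davis inequality [BD].

Kovačec, Merikoski, Pikhurko and Virtanen [KMPV] determined the optimizers of all the $S^{kl}$ on $X$, extending the formulae of Wolkowicz and Styan [WS]. They reduce every case either to two equations in two unknowns or to the minimization of some $S^{1l}$. For the latter they give an explicit rule when $m=-\infty$, $M=+\infty$. For finite $m,M$ they give only a search through the possible multiplicities of $M$ and $m$ [KMPV, theorem 9f].

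Our aim is to decide how far that search can be replaced by a formula. A formula like those of [WS] treats $n$ and $l$ as numbers, and can be evaluated in time polynomial in the number of digits of $n,l,a,b$. **Throughout, polynomial time and NP-hardness refer to this binary input.** We prove the following.

- Suppose $g$ is $C^3$, is computable in polynomial time, and has $g''>0$ at one end of $[m,M]$. Then it is NP-hard to find $\mu$ within $\Delta^{-1/3-\varepsilon}$, even when $\Delta\ge n^{1-\varepsilon}$ (theorem 4).
- Suppose $g$ is a polynomial with rational coefficients, or $g=-\ln$ and $m>0$. Then a lower bound within $O(\Delta^{-1/3})$ of $\mu$ can be found in polynomial time (theorem 7).

So, unless P = NP, the exponent $1/3$ is exact for $x^2$, $x^3$, $x^4$ and $-\ln x$, the four functions used in the applications of [KMPV].

We know of no earlier complexity bound of this kind for $\mu$. The largest variance of $n$ bounded numbers with given mean involves one fractional part and has a closed form [Ell]. In our problem two fractional parts interact, and this leads to lattice points near a hyperbola. Our source of hardness is the theorem of Manders and Adleman [MA], whose use for lattice point problems in fixed dimension is well established; see [HG], [NgP]. What has to be done here is to fit their parabola to a hyperbola imposed by the problem, at the critical scale and for a general $g$. The algorithm borrows two ideas. One is rational approximation of slopes, the classical origin of the exponent $1/3$ in lattice point theory [Hu]; compare the algorithms in [Elk]. The other is the division into convex and concave regions of [DHWZ].

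Section 1 derives the hyperbola. Sections 2 and 3 prove the two main theorems. Section 4 replaces the finiteness statement of [KMPV, theorem 9f] by a sharp count. Section 5 returns to matrices, and section 6 collects remarks.

## 1. Notation, Tools and a Basic Lemma

a. An affine substitution lets us assume $[m,M]=[0,1]$. It preserves $\Delta$ and multiplies errors in $\mu$ by a constant. We use these symbols.

| Symbol | Meaning |
|---|---|
| $\{\theta\}$, $\Vert\theta\Vert$ | fractional part; distance to the nearest integer |
| $\mathbf 1_j$, $\mathbf 0_j$ | the $j$-tuples of ones and of zeros |
| $l'$, $t_0$, $t_1$ | $n-l$; $la/n$; $\min(l,a)$ |
| $P$ | the set of decreasing $\mathbf x\in[0,1]^n$ of sum $a$ |
| $\bar{\mathbf x}$, $\hat{\mathbf x}$ | the points $\frac an\mathbf 1_n$ and $(1,\ldots,1,\{a\},0,\ldots,0)$ of $P$ |
| $G(x)$ | $(1-x)g(0)+xg(1)-g(x)$ |
| $\triangleright$, $\triangleleft$ | delimiters of the proof of a claim |

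The function $G$ is strictly concave, $G(0)=G(1)=0$, and $X=\{\mathbf x\in P:S_G(\mathbf x)=\Delta\}$. On $P$, the function $S_G$ is largest at $\bar{\mathbf x}$ and smallest only at $\hat{\mathbf x}$. Hence

$$X\ne\emptyset\iff G(\{a\})\le\Delta\le nG(a/n).\tag{1}$$

If $\Delta=0$, then $X$ is a single point. We therefore assume $\Delta>0$, so that $0<a<n$ and $t_0<t_1$.

b. We use four known results.

- **T1** [MA]. It is NP-complete to decide, for natural numbers $\alpha,\beta,\gamma$, whether $\xi^2\equiv\alpha\pmod\beta$ has an integer solution with $0\le\xi\le\gamma$. One may clearly assume $\alpha<\beta$ and $\gamma\le\beta$.
- **T2** [BPR]. For first order formulae over $\mathbb R$ with rational coefficients and a fixed number of variables, quantifier elimination takes time polynomial in the size and the degree. In particular, a subset of $\mathbb R$ so defined can be written in polynomial time as a union of points and intervals with algebraic ends.
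- **T3** [KP]. If such a formula defines a convex subset of $\mathbb R^2$, one can decide in polynomial time whether that set contains a lattice point.
- **T4** [Ha]. The vertices of the convex hull of the lattice points of a rational convex polygon can be listed in polynomial time.

c. For $t_0\le t<t_1$ put

$$u=l-t,\qquad v=a-t,\qquad I_t=[v/l',\,t/l]\subset\,]0,1[.$$

To $y\in I_t$ attach the numbers $p=u/(1-y)$ and $q=v/y$. As $y$ runs through $I_t$, the point $(p,q)$ runs through the arc

$$(p-u)(q-v)=uv,\qquad u<p\le l,\quad v<q\le l'.\tag{2}$$

Call $y$ a *node* if $p$ or $q$ is an integer. The ends of $I_t$ are nodes. Define

$$\mathbf x_t(y)=\big(\mathbf 1_{l-\lceil p\rceil},\ 1-\{p\}(1-y),\ y\mathbf 1_{\lfloor p\rfloor+\lfloor q\rfloor},\ \{q\}y,\ \mathbf 0_{l'-\lceil q\rceil}\big),$$

where an entry containing a fractional part is omitted if that fractional part is zero. Then $\mathbf x_t(y)\in P$ and $S^{1l}(\mathbf x_t(y))=t$. Moreover

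$$F_t(y):=S_G(\mathbf x_t(y))=H_t(y)+J_1(y,\{p\})+J_0(y,\{q\}),\tag{3}$$

where

$$H_t(y)=(p+q)G(y),\quad J_0(y,\theta)=G(\theta y)-\theta G(y),\quad J_1(y,\theta)=G(1-\theta(1-y))-\theta G(y).$$

Both $J_0$ and $J_1$ are strictly concave in $\theta\in[0,1]$ and vanish at $\theta=0,1$. In particular $F_t\ge H_t$.

**Lemma 1** Let $t_0\le t<t_1$.

a. If $\mathbf x\in P$, $S^{1l}(\mathbf x)=t$ and $x_l\ge y\ge x_{l+1}$, then $y\in I_t$ and $S_G(\mathbf x)\ge F_t(y)$. Equality holds only for $\mathbf x=\mathbf x_t(y)$.

b. On the closed interval between consecutive nodes, $\mathbf x_t(y)$ is affine in $y$, and so $F_t$ is concave.

c. If $t<t'<t_1$ and $y\in I_t$, then $y\in I_{t'}$, $F_{t'}(y)<F_t(y)$, and
$$H_t(y)-H_{t'}(y)=(t'-t)\frac{G(y)}{y(1-y)}.$$
If $G''\le-c<0$, then also $F_t(y)-F_{t'}(y)\ge c(t'-t)^2/(2n)$.

d. Let $X\neq\emptyset$. Then $\mu\le t$ iff $\min F_t\le\Delta$, and $\mu=t$ iff $\min F_t=\Delta$. In the latter case the minimizers of $S^{1l}$ are the points $\mathbf x_t(y)$ for which $y$ is a node and $F_t(y)=\Delta$.

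Proof. a. We have $v/l'\le x_{l+1}\le y\le x_l\le t/l$. The first $l$ entries form a point of the polytope $\{\mathbf z\in[y,1]^l:\sum z_i=t\}$. A strictly concave function on it is minimal only at vertices. A vertex has at most one entry different from $y$ and $1$, so it is a permutation of the first $l$ entries of $\mathbf x_t(y)$. The last $l'$ entries are treated in the same way, using $[0,y]$.

b. Where $i\le p\le i+1$ and $j\le q\le j+1$, we have
$$\mathbf x_t(y)=(\mathbf 1_{l-i-1},\ 1-u+i(1-y),\ y\mathbf 1_{i+j},\ v-jy,\ \mathbf 0_{l'-j-1}).$$

c. The inclusion and the formula for $H$ follow from the definitions. In passing from $\mathbf x_t(y)$ to $\mathbf x_{t'}(y)$, every entry that changes moves away from $y$, and the sum is preserved. Subtract from $G$ a supporting line at $y$. The resulting function decreases strictly as one moves away from $y$, so $S_G$ decreases. If $G''\le-c$, a move of length $d$ lowers it by at least $cd^2/2$. The moves of the first $l$ entries add up to $t'-t$, and the Cauchy–Schwarz inequality gives the last statement.

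d. By (a) and (c), $\mu\le t$ implies $\min F_t\le\Delta$, and $\mu<t$ implies $\min F_t<\Delta$.

Conversely, let $F_t(y)\le\Delta$. Since $S_G(\bar{\mathbf x})\ge\Delta$, the segment from $\mathbf x_t(y)$ to $\bar{\mathbf x}$ meets $X$, whence $\mu\le t$. If $F_t(y)<\Delta$, then $\mathbf x_t(y)\ne\bar{\mathbf x}$, so $t>t_0$. The meeting point is then not $\mathbf x_t(y)$, whence $\mu<t$.

Now let $\mu=t$. By (a), the minimizers are the points $\mathbf x_t(y)$ with $F_t(y)=\Delta=\min F_t$. If such a $y$ is not a node, strict concavity of $S_G$ forces the affine map in (b) to be constant. So $y$ can be replaced by a node. ∎

**Example 2** Let $g=x^2$, let $D$ be a positive integer, and take $a=l=D^2+D$, $n=2l$, $b=D^2$. Then $\Delta=D$. For $t=D^2$ we have $u=v=D$ and $H_t\equiv D$. By (3), $F_t(y)=\Delta$ exactly when $p$ and $q$ are both integers. By (2), this means $(p-D)(q-D)=D^2$ in positive integers. Thus $\mu=D^2$, and the minimizers correspond to the divisors of $D^2$.

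## 2. The Limit of Accuracy

The first lemma places the parabola of T1 close to a line of slope $1/r$. The curvature becomes of order $r^{-3}$, while the distances to be resolved are of order $r^{-1}$, up to powers of $\beta$.

**Lemma 3** Let $\alpha,\beta,\gamma$ be integers with $0\le\alpha<\beta$ and $0\le\gamma\le\beta$. Let $r\ge20\beta^2$ be even, and put

$$h=r\big(\gamma+\tfrac12\big),\qquad \chi(j)=\frac1r\Big(j-\frac{(j/r)^2-\alpha}{\beta}\Big).$$

a. If the problem in T1 is solvable, then $\Vert\chi(j)\Vert\le3\beta/r^2$ for some integer $j\in[0,h]$.

b. Otherwise $\Vert\chi(j)\Vert\ge1/(2\beta r)$ for all integers $j\in[-h,h]$.

Proof. For $j=r\xi+\zeta$ we have

$$\beta r(\chi(j)-\xi)=(\beta\zeta-\xi^2+\alpha)-\Big(\frac{2\xi\zeta}{r}+\frac{\zeta^2}{r^2}\Big).\tag{4}$$

a. Take a solution $\xi$ and the integer $\zeta=(\xi^2-\alpha)/\beta\in[0,\beta]$. Then $0\le j\le h$, and the right side of (4) has modulus at most $3\beta^2/r$.

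b. Suppose $|\chi(j)-\xi|<1/(2\beta r)$ for an integer $\xi$, and put $\zeta=j-r\xi$. The definition of $\chi$ gives $|\zeta|\le\frac12+(\beta+\frac12)^2/\beta\le3\beta$. Hence $|\xi|\le\gamma+\frac12+3\beta/r$, and so $|\xi|\le\gamma$. The last bracket in (4) now has modulus less than $\frac12$. The integer $\beta\zeta-\xi^2+\alpha$ must therefore vanish, and $|\xi|$ is a solution. ∎

We call $g$ *computable in polynomial time* if, for rational $x$, the value $g(x)$ can be found within $2^{-j}$ in time polynomial in $j$ and the size of $x$.

**Theorem 4** (lower bound) Let $g\in C^3[m,M]$ be strictly convex and computable in polynomial time, with $g''(m)>0$ or $g''(M)>0$. Let $0<\varepsilon<1$. Then it is NP-hard to compute, from integers $n,l$ and rationals $a,b$ in binary, a number within $\Delta^{-1/3-\varepsilon}$ of $\mu$. This holds for data that are guaranteed to satisfy $X\ne\emptyset$ and $\Delta\ge n^{1-\varepsilon}$.

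Proof. The map $\mathbf x\mapsto(1-x_n,\ldots,1-x_1)$ exchanges the two ends of $[0,1]$, exchanges $l$ and $l'$, and changes $\mu$ by a known amount. So we assume $G''(0)<0$.

Fix an integer $\kappa\ge\max(9,3/\varepsilon)$ and take an instance $\alpha,\beta,\gamma$ of T1. Instances with bounded $\beta$ can be solved directly, so we assume $\beta$ large. The positive constants $c,c'$ and those implied by $O$ and $\asymp$ depend only on $g$. Put

$$s=\beta^6,\qquad r=2\beta^\kappa,\qquad \sigma=s+\frac1r,\qquad z=\sigma\beta r^3,\qquad \omega=\frac1{\beta^8r},$$

and let $h,\chi$ be as in lemma 3. The numbers $z$ and $h$ are integers, and $r/2\le h\le2\beta r$. We shall construct data and a number $t$ such that

$$\mu\le t\ \text{ if the instance is solvable},\qquad \mu>t+\omega\ \text{ if it is not}.\tag{5}$$

*Construction.* We have $H_t=uU+vV$, where

$$U(y)=\frac{G(y)}{1-y},\qquad V(y)=\frac{G(y)}y=\int_0^1G'(\theta y)\,d\theta .$$

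These functions are $C^2$ on $[0,\frac12]$, with $U'(0)=G'(0)>0$ and $V'(0)=G''(0)/2<0$. Consider

$$\Phi(y)=(1-y)^2U'(y)+\sigma y^2V'(y).$$

For suitable rational constants $0<c_1<c_2$, it is positive at $c_1\beta^{-3}$ and negative at $c_2\beta^{-3}$. Between these points $\Phi'=O(\beta^3)$. Values of $\Phi$ can be approximated by means of difference quotients of $g$. So bisection gives, in polynomial time, a rational $y_*\asymp\beta^{-3}$ with $\Phi(y_*)=O(r^{-3})$. Put

$$p_0=\lceil z/y_*\rceil,\qquad y_0=z/p_0,\qquad u=p_0-z .$$

Then $|y_0-y_*|\le y_*^2/z$, so that also $\Phi(y_0)=O(r^{-3})$.

Let $q_0$ be the least number $\ge\sigma z^2/(uy_0)$ for which $q_0+\alpha/(\beta r)$ is an integer, and put $v=q_0y_0$. Then $0\le v-\sigma z^2/u<y_0$, and

$$z\asymp\beta^7r^3,\qquad u\asymp v\asymp p_0\asymp\beta^{10}r^3,\qquad q_0\asymp\beta^{13}r^3.\tag{6}$$

The hyperbola (2) is the graph of $f(p)=v+uv/(p-u)$. It passes through $(p_0,q_0)$, which corresponds to $y=y_0$. Finally put

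$$l=p_0+h,\qquad l'=\lfloor f(p_0-h)\rfloor-1,\qquad n=l+l',\qquad t=l-u,\qquad a=t+v .$$

Let $\tilde f$ be defined like $f$, with $u-\omega$ and $v-\omega$ in place of $u$ and $v$. It describes the hyperbola belonging to $t+\omega$. Write $H_*=uU(y_0)+vV(y_0)$.

Claim 1. For integers $|j|\le h$,
$$\Vert f(p_0+j)\Vert=\Vert\chi(j)\Vert+O(r^{-2}),\qquad \Vert\tilde f(p_0+j)\Vert=\Vert\chi(j)\Vert+O(\beta^{-2}r^{-1}).$$

$\triangleright$ Put $\sigma'=uv/z^2$. Since $uy_0\le z$, we have $\sigma'=\sigma+O(1/z)$. Therefore

$$f(p_0+j)=q_0-\sigma'j+\frac{\sigma'j^2}{z}-\frac{\sigma'j^3}{z(z+j)}=q_0-sj-\frac jr+\frac{j^2}{\beta r^3}+O(r^{-2}).$$

By the choice of $q_0$, this is $-\chi(j)+O(r^{-2})$ modulo 1. The derivatives of $f$ with respect to $v$ and $u$ are $p/(p-u)$ and $vp/(p-u)^2$. Both are $O(s)$ in the range concerned. Hence $\tilde f-f=O(s\omega)=O(\beta^{-2}r^{-1})$. $\triangleleft$

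Claim 2. We have $t_0\le t<t+\omega<t_1$. Every $p\in[p_0,p_0+h]$ occurs on the arc belonging to $t$. On the arcs belonging to $t$ and to $t+\omega$ we have $|p-p_0|\le h$ and $y\asymp\beta^{-3}$, and the respective function $H$ equals $H_*+O(\omega)$.

$\triangleright$ By convexity, $f(p_0-h)-f(p_0)\ge\sigma'h\ge2$, so $f(p)\le l'$ for $p\ge p_0$. In particular $y_0\in I_t$, which forces $t\ge t_0$. Also $u,v>\omega$ gives $t+\omega<t_1$.

Both $f$ and $\tilde f$ are decreasing and exceed $l'$ at $p_0-h$. Thus $|p-p_0|\le h$ on both arcs. It follows that $y-y_0=O(\beta r/u)$, which is small compared with $y_0$.

Next, $v=u\sigma y_0^2/(1-y_0)^2+O(y_0)$, so
$$H_t'(y_0)=\frac{u\,\Phi(y_0)}{(1-y_0)^2}+O(y_0)=O(ur^{-3}).$$
Since $H_t''=O(u)$, Taylor's formula, (6) and $r\ge\beta^9$ give
$$uU(y)+vV(y)-H_*=O(\beta r^{-2}+\beta^2r^2/u)=O(\omega).$$
Replacing $u,v$ by $u-\omega,v-\omega$ changes this by $O(\omega)$. $\triangleleft$

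We now compute a rational $b$ for which $|\Delta-H_*-\sqrt\beta\,\omega|\le\omega$. This completes the data. They have size polynomial in $\log\beta$ and are found in polynomial time.

Claim 3. $X\ne\emptyset$.

$\triangleright$ We check (1). The left inequality holds because $\Delta\asymp u$ is large. For the right one, note that $a/n\le t/l\le\frac12$. The tangent to $G$ at $a/n$ lies above $G$, and by compactness it exceeds $G$ at the point 1 by at least a constant $c$. The tuple $\mathbf x_t(y_0)$ has $h$ entries equal to 1. Summing the tangent over its entries gives $nG(a/n)\ge F_t(y_0)+ch\ge H_*+ch\ge\Delta$. $\triangleleft$

Claim 4. Statement (5) holds.

$\triangleright$ Since $G''(0)<0$, for small $y$ we have $J_0(y,\theta)\asymp y^2\theta(1-\theta)$. By concavity, $J_1(y,\theta)\ge2\Vert\theta\Vert J_1(y,\frac12)\ge c\Vert\theta\Vert$ for $y\le\frac12$. On our arcs $y^2\asymp1/s$.

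Suppose the instance is solvable. Take $j$ from lemma 3a, and take the point with $p=p_0+j$ on the arc belonging to $t$. There the term $J_1$ in (3) vanishes. By claim 1, the term $J_0$ is $O(\beta/(sr^2))=O(\omega)$. So $F_t(y)\le H_*+O(\omega)\le\Delta$, and lemma 1d gives $\mu\le t$.

Suppose it is not solvable. Let $(p,q)$ be any point of the arc belonging to $t+\omega$, and let $p'$ be an integer nearest to $p$. Then $|p'-p_0|\le h$, and $|\tilde f'|\le2s$ in this range. Lemma 3b and claim 1 give

$$\frac1{3\beta r}\le\Vert\tilde f(p')\Vert\le\Vert q\Vert+2s\Vert p\Vert .$$

Hence the two $J$-terms in (3) add up to at least $c'/(s\beta r)=c'\beta\omega$. So $F_{t+\omega}(y)\ge H_*+c'\beta\omega-O(\omega)>\Delta$ for every $y\in I_{t+\omega}$. Lemma 1d gives $\mu>t+\omega$. $\triangleleft$

By (6), both $\Delta$ and $n$ are at least $r^3$, and $n/\Delta=O(\beta^3)$. Since $r^{3\varepsilon}\ge\beta^9$, we obtain $\Delta\ge n^{1-\varepsilon}$ and

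$$\Delta^{-1/3-\varepsilon}\le r^{-1-3\varepsilon}\le\omega/\beta .$$

Suppose an estimate of $\mu$ has error at most a fixed multiple of $\Delta^{-1/3-\varepsilon}$. By (5), comparing it with $t+\omega/2$ decides the instance. ∎

## 3. Bounds that Reach the Limit

The algorithm rests on an alternative. An arc of small curvature either passes close to a lattice point, or it crosses only a few lines of a suitable family of lattice lines.

**Lemma 5** Let $R$ be a positive integer, and let $f\in C^2[p_1,p_2]$ satisfy $0\le f''\le R^{-3}$. Let $r,e$ be coprime integers with $1\le r\le R$ and $|rf'(p_1)+e|\le1/R$. If $\varphi(p)=rf(p)+ep$ has total variation at least 4, then $\Vert f(p)\Vert\le3/R$ for some integer $p\in[p_1,p_2]$.

Proof. Decrease $p_2$ until the variation is exactly 4. Integrating $(\varphi'^2)'\le2rR^{-3}|\varphi'|$ gives $\varphi'^2\le R^{-2}+8rR^{-3}\le9R^{-2}$. So the interval has length at least $4R/3>r$.

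Being convex, $\varphi$ has a range of length at least 2. It therefore takes an integer value $\nu$ at some point $p_*$. A subinterval of length $r$ containing $p_*$ contains an integer $p$ with $ep\equiv\nu\pmod r$. For this $p$,

$$\Big|f(p)-\frac{\nu-ep}r\Big|=\frac{|\varphi(p)-\varphi(p_*)|}r\le\frac3R.\qquad∎$$

Now let $G$ be a polynomial with rational coefficients. Divide $G$ and $\Delta$ by $G'(0)-G'(1)$, so that this difference becomes 1, and put $\rho=2G(\frac12)$. Then

$$\rho\le\frac{G(y)}{y(1-y)}\le1,\qquad 0\le J_i(y,\theta)\le\Vert\theta\Vert\quad(i=0,1).\tag{7}$$

Indeed, concavity gives $G(y)\ge\rho\min(y,1-y)$, and $G(y)/y+G(y)/(1-y)\le G'(0)-G'(1)$, and $|\partial J_i/\partial\theta|\le1$. Put

$$R=\max\big(1,\lfloor(\Delta/3)^{1/3}\rfloor\big),\qquad\delta=3/R .$$

**Lemma 6** Let $n,l$, rationals $a,\Delta$, a rational $t\in[t_0,t_1[$, and the full list of coefficients of $G$ be given. The following statement can be decided in polynomial time:

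$$\text{there is }y\in I_t\text{ with }H_t(y)\le\Delta-\delta\text{ and }F_t(y)\le\Delta.\tag{8}$$

Proof. By T2 we can compute $I'=\{y\in I_t:H_t(y)\le\Delta-\delta\}$ as a union of closed intervals, possibly degenerate. We can also test $F_t(y)\le\Delta$ at any of the algebraic points that arise below. By lemma 1b it suffices to examine the ends of these intervals, which we do directly, and the nodes in $I'$.

If $I'$ is empty, (8) is false. If $H_t(y)\le\Delta-1$ for some $y\in I'$, then (8) is true by (3) and (7). One of these cases occurs whenever $R=1$. So assume $R\ge2$ and $H_t>\Delta-1\ge2R^3$ on $I'$. By (7), on $I'$ we have

$$2R^3\le H_t(y)\le(p+q)y(1-y)=(1-y)(p-u)+y(q-v)\le\max(p-u,q-v).$$

Cut $I'$ at the point where $p-u=q-v$. Consider one of the resulting intervals, on which, say, $p-u\ge q-v$. In the other case exchange $(p,u,J_1)$ with $(q,v,J_0)$. The arc is a graph $q=f(p)$, $p_1\le p\le p_2$, and

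$$0<f''=\frac{2(q-v)}{(p-u)^2}\le\frac2{p-u}\le R^{-3}.$$

Find $r,e$ as in lemma 5 from the continued fraction of $f'(p_1)$. Since $f'<0$, we have $e\ge0$. If $\varphi$ has variation at least 4, lemma 5 supplies a node at which $F_t\le H_t+\delta\le\Delta$, and (8) is true.

Otherwise the strictly convex function $\varphi$ takes integer values at no more than eight points. We test these directly and delete them. Each remaining subarc satisfies

$$\nu<rq+ep<\nu+1\tag{9}$$

for some integer $\nu$. The following claim finishes the proof.

Claim. One can decide in polynomial time whether such a subarc has a node with $F_t\le\Delta$.

$\triangleright$ We treat the nodes with $p\in\mathbb Z$. If $e>0$, those with $q\in\mathbb Z$ are treated symmetrically. If $e=0$, then $r=1$, and (9) excludes them.

At a node with $p\in\mathbb Z$, the condition is $J_0(y,\{f(p)\})\le\Delta-H_t(y)$, where $y=1-u/p$. The right side is positive. For real $p$, let $\theta_-(p)$ and $\theta_+(p)$ be the largest numbers in $[0,1]$ such that $J_0(y,\cdot)\le\Delta-H_t(y)$ on $[0,\theta_-]$ and on $[1-\theta_+,1]$. By concavity of $J_0(y,\cdot)$, the condition holds iff there is an integer $Q$ with

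$$f(p)\le Q\le f(p)+\theta_+(p)\qquad\text{or}\qquad f(p)-\theta_-(p)\le Q\le f(p).$$

Consider the first alternative. By (9), for integers $p,Q$ the inequality $Q\ge f(p)$ is equivalent to the *linear* inequality $rQ+ep\ge\nu+1$. We may also require $Q\le n+1$. So we seek a lattice point of a polygon that lies on or below the graph of $\psi=f+\theta_+$.

The function $\psi$ is defined by a first order formula in a fixed number of variables. The same holds for the sets where it is locally convex and locally concave. As $\psi$ is semialgebraic, these sets cover all but finitely many points. By T2 we can thus divide the admissible integers $p$ among polynomially many intervals with integer ends, on each of which $\psi$ is convex or concave.

Where $\psi$ is concave, the region to be searched is convex, and T3 applies. Where $\psi$ is convex, the set $\{Q>\psi(p)\}$ is convex. It contains all lattice points of the polygon iff it contains the vertices of their convex hull, and T4 applies.

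The second alternative is handled in the same way, with $rQ+ep\le\nu$ and $Q\ge-1$. $\triangleleft$ ∎

**Theorem 7** (upper bound) Let $g$ be a polynomial with rational coefficients that is strictly convex on $[m,M]$, or let $g=-\ln$ and $m>0$. There is a constant $C=C(g,m,M)$ with the following property. From integers $n,l$ and rationals $a,b$ in binary, with $X\ne\emptyset$ and $\Delta>0$, one can compute in polynomial time a rational $\mu_-$ such that

$$\mu_-\le\mu\le\mu_-+C\Delta^{-1/3}.$$

Proof. Case: $g$ is a polynomial. Put $\eta=\delta/\rho=O(\Delta^{-1/3})$. If (8) holds, then $\mu\le t$ by lemma 1d.

Conversely, suppose $\mu\le t-\eta$. Choose $y$ with $H_\mu(y)\le F_\mu(y)\le\Delta$. Lemma 1c and (7) give $F_t(y)\le\Delta$ and $H_t(y)\le\Delta-\rho\eta=\Delta-\delta$, so (8) holds.

Start with $t_-=t_0$ and $t_+=t_1$, and test (8) at the midpoint. The midpoint replaces $t_+$ if (8) holds, and replaces $t_-$ if it fails. At all times $t_--\eta\le\mu\le t_+$. Since $\Delta=O(n)$, after $O(\log n)$ steps we have $t_+-t_-\le\eta$. Take $\mu_-=t_--\eta$.

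Case: $g=-\ln$. Here $G''\le-c<0$, and the Taylor series of $G$ at $\frac12$ has radius of convergence greater than $\frac12$. Put $\tau=c'n^{-3}$, with a small constant $c'$. In polynomial time we find a rational polynomial $\tilde G$ of degree $O(\log n)$ that vanishes at 0 and 1 and is within $\tau$ of $G$ in the $C^2$ norm. We also find a rational $\tilde\Delta\in[\Delta-2n\tau,\Delta-n\tau]$.

The polynomial $\tilde G$ is strictly concave, and the corresponding function $\tilde F_t$ satisfies $|\tilde F_t-F_t|\le n\tau$. Apply the test (8) to $\tilde G$ and $\tilde\Delta$, normalized as above. The normalizing constant and $\rho$ stay bounded away from $0$ and $\infty$. So the resulting $\eta$ satisfies $\eta=O(\Delta^{-1/3})$ and $1/\eta=O(n^{1/3})$.

If the test succeeds, then $F_t(y)\le\Delta$ for some $y$, so $\mu\le t$. If $\mu\le t-2\eta$, then lemma 1cd gives a $y$ with

$$F_{t-\eta}(y)\le\Delta-c\eta^2/(2n)\le\Delta-3n\tau .$$

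Then $\tilde F_{t-\eta}(y)\le\tilde\Delta$, and the test at $t$ succeeds as in the first case. Bisection, with $2\eta$ in place of $\eta$, concludes the proof. ∎

## 4. The Number of Minimizers

**Theorem 8** Let $2\le l\le n-2$.

a. For every continuous strictly convex $g$ on $[m,M]$, the function $S^{1l}$ has at most $n-2$ minimizers in $X$.

b. There are $a$, $b$ and a smooth $g$ with $g''>0$ for which it has exactly $n-2$.

Proof. a. If $\Delta=S_G(\hat{\mathbf x})$, then $X$ is a single point. Otherwise the segment from $\hat{\mathbf x}$ to $\bar{\mathbf x}$ meets $X$ outside $\hat{\mathbf x}$, so $t:=\mu<t_1$. By lemma 1d, each minimizer arises from one of the $n$ conditions $p=1,\ldots,l$ and $q=1,\ldots,l'$.

Suppose that $p=1$ and $q=l'$ both give minimizers. The second condition defines the left end of $I_t$, where therefore $p\le1$. The minimizer at that end thus has $l$-th entry $1-u$. This is the value of $y$ at which $p=1$, so by the equality case of lemma 1a the two minimizers coincide.

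In the same way, $q=1$ and $p=l$ together give at most one minimizer. The two pairs of conditions are disjoint, so at most $n-2$ minimizers remain.

b. Choose a smooth $G_0$ with $G_0''<0$ and $G_0(1-y)=G_0(y)$, such that $G_0(y)=y/(1+2y)$ on $[0,\frac13]$ and $G_0(\frac12)=\frac14$. This is possible because the required mean slope on $[\frac13,\frac12]$, namely $\frac3{10}$, lies strictly between $0$ and $G_0'(\frac13)=\frac9{25}$. Note that $(j+2)G_0(1/j)=1$ for all integers $j\ge2$.

Take $a=l$ and $t=l-1+\tau$ with $\tau>0$ small, so that $u=v=1-\tau$. The nodes are $u/j$ for $2\le j\le l'$, and $1-u/j$ for $2\le j\le l$. For a symmetric $G$, the value of $F_t$ at either kind of node is

$$(j+1)G(u/j)+G(u/j-\tau).\tag{10}$$

For $2\le j\le n$, fix a smooth symmetric function $\psi_j$ that equals 1 near $1/j$ and vanishes near $0$ and near the other points $1/i$, $2\le i\le n$. Put $G=G_0+\sum c_j\psi_j$, where

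$$c_j=\frac{1-(j+1)G_0(u/j)-G_0(u/j-\tau)}{j+2}.$$

As $\tau\to0$, all $c_j\to0$. For small $\tau$ we therefore have $G''<0$, and all the values (10) equal 1. By lemma 1b, $\min F_t=1$.

Take $g=-G$ and $b=-1$, so that $\Delta=1$. By lemma 1d all $n-2$ nodes give minimizers. These are distinct, since at a node $y$ is the only repeated entry of $\mathbf x_t(y)$ in $]0,1[$. ∎

## 5. Consequences for Eigenvalue Bounds

Every point of $X$ is the spectrum of a diagonal matrix, so the results transfer to matrices without loss.

Problem 1. A Hermitian $n\times n$ matrix has spectrum in $[0,1]$, $\operatorname{trace}A=a$ and $\operatorname{trace}A^2=b<a$. Estimate $\lambda_1+\ldots+\lambda_l$.

Solution: By [KMPV, theorem 8], the best upper bound is

$$\min\Big(l,\ a,\ \frac{la+\sqrt{l(n-l)(nb-a^2)}}n\Big).$$

Theorem 7 gives, in polynomial time, a lower bound within $O((a-b)^{-1/3})$ of the best one. Unless P = NP, theorem 4 excludes the accuracy $(a-b)^{-1/3-\varepsilon}$ for every formula that can be evaluated in polynomial time.

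Deciding whether such a matrix can have $\lambda_1+\ldots+\lambda_l\le t$ is in fact NP-complete. Hardness is (5). For membership in NP, first check (1). The cases $t<t_0$ and $t\ge t_1$ are then trivial, and otherwise a node with $F_t\le\Delta$ is a certificate.

Problem 2. The spectrum lies in a fixed interval $[m,M]$ with rational $0<m<M$. We know $\operatorname{trace}A$, and one of $\operatorname{trace}A^3$, $\operatorname{trace}A^4$, $\ln\det A$. How accurately can the best lower bound for $\lambda_1+\ldots+\lambda_l$ be computed in polynomial time?

Solution: Each of $x^3$, $x^4$ and $-\ln x$ satisfies the hypotheses of both theorem 4 and theorem 7. The accuracy $O(\Delta^{-1/3})$ is attainable, and $\Delta^{-1/3-\varepsilon}$ is NP-hard. For the two powers one may also take $m=0$, since $g''(M)>0$.

## 6. Notes and Final Remarks

a. Theorem 4 does not conflict with the search in [KMPV], which examines a number of cases polynomial in $n$ rather than in $\log n$. Lemma 1 shows that for a given $t$ at most $n$ nodes need be examined.

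b. The partial sums of the infimum of $X$ in the majorization lattice are the numbers $\mu$, and those of the supremum are the maxima of $S^{1l}$ [KMPV, corollary 10]. In the setting of problem 1, the partial sums of the supremum are thus explicit, while those of the infimum are NP-hard to compute. Since $\max S^{l+1,n}=a-\mu$, our theorems also apply to upper bounds for sums of the smallest eigenvalues.

c. We have not decided whether the condition on $g''$ at an end of the interval is necessary in theorem 4. Nor do our results say whether the error $O(\Delta^{-1/3})$ can be lowered by a factor that grows more slowly than every power of $\Delta$.
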